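\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{Adaptation in convex neurons: how a first-spike code can depend on stimulus variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The measured code of a neuron changes with stimulus variance even when none of its parameters changes. We determine which changes can arise in this way for the first spike of a deterministic neuron that starts from a fixed state, is driven by Gaussian white noise, and has convex, cooperative dynamics. This class contains the leaky, quadratic and exponential integrate-and-fire models. Let $N(x,\sigma)$ be the probability of having spiked by a given time, given stimulus features $x$ and noise amplitude $\sigma$, and let $\Phi$ be the normal distribution function. Then $\sigma\Phi^{-1}(1-N)$ is jointly concave in $(x,\sigma)$ and nonincreasing in $\sigma$. Apart from causality and monotonicity in time, there is no other constraint: on a finite time grid, every family with values in $(0,1)$ that obeys this law is a limit of codes of fixed convex neurons, if any number of compartments is allowed. A one-dimensional integrate-and-fire model obeys the law for all features exactly when its nonlinearity is convex below the spike cutoff. We also bound the change of the spike-triggered average between two variances and, for spike probability below $1/2$, the information missed by any finite set of features. Codes averaged over earlier resets are not covered.
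\end{abstract}

A neuron's code is commonly summarized by a few linear filters, which extract features from the stimulus, and a decision function, which turns these features into a spike probability. Both parts depend on the variance of the stimulus used to measure them (Brenner et al., 2000; Fairhall et al., 2001). This does not show that the neuron has been retuned, since nonlinear systems with fixed parameters behave in the same way (Paninski et al., 2003; Yu and Lee, 2003; Borst et al., 2005).

Famulare and Fairhall (2009) asked how much of this adaptation a fixed nonlinearity can explain, and how much requires a change of parameters. They studied the quadratic and exponential integrate-and-fire models (QIF and EIF), replacing each by an approximately equivalent linear model at each variance. Later they obtained asymptotic results on gain control in such models (Famulare and Fairhall, 2011). Hong et al.\ (2008) derived identities, valid for general fixed systems, between derivatives of the firing rate and spike-triggered moments. These studies show how fixed neurons can adapt. To our knowledge, no necessary and sufficient condition has been published for a family of codes to come from a fixed neuron in a class containing these models.

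Here we give such a condition for the first spike after a fixed initial state. Some assumption on the dynamics is unavoidable, because an unrestricted system can estimate the variance of white noise almost at once and then act on the estimate in any way. We assume the property that the QIF and EIF share: their nonlinearity is convex. We make no approximation in the noise amplitude.

For deterministic neurons driven by Gaussian white noise, the main findings are:
\begin{itemize}
\item The first-spike decision functions of a fixed convex neuron obey a concavity law in features and noise amplitude jointly. The law describes exactly what such neurons can approximate when the number of compartments is unrestricted (Theorem \ref{thm:main}). It allows the effective threshold to fall with variance. It forbids retuning the filter of a one-filter code.
\item For one-dimensional models, the law is equivalent to convexity of the nonlinearity (Theorem \ref{thm:converse}).
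\item The shapes of the spike-triggered average (STA) at finitely many variances are unconstrained within the class. Once amplitudes and spike probabilities are included, the change of the STA obeys an explicit bound (Theorem \ref{thm:sta}).
\item When the spike probability is below $1/2$, spike-triggered second moments bound the information in all discarded features (Theorem \ref{thm:stc}).
\end{itemize}

\section{Models and methods}

We consider a state $v\in\R^d$ on a time window $[0,T]$, with
\begin{equation}
\dot v=F(t,v)+b\,s(t),\qquad v(0)=v^0,\qquad s=\sigma\xi .
\label{eq:model}
\end{equation}
Here $b\in\R^d$ and $\xi$ is unit Gaussian white noise. The equation is read in integrated form, so it makes sense for every input with a continuous primitive. A spike occurs when $v_1$ exceeds a cutoff $V_s>v^0_1$. We call the neuron \emph{convex} if:
\begin{itemize}
\item[(C1)] $F$ and $\partial F/\partial v$ are continuous, and each $F_i$ is convex in $v$;
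\item[(C2)] the coupling is cooperative: $\partial F_i/\partial v_j\ge0$ for $i\ne j$;
\item[(C3)] no such input makes the solution blow up before a spike.
\end{itemize}
It is \emph{fixed} if $F$, $b$, $v^0$ and $V_s$ do not depend on $\sigma$. Dependence of $F$ on $t$ accommodates mean currents and currents triggered by the preceding spike.

For $d=1$, (C2) is empty and (C3) follows from (C1), as we show in section \ref{sec:lin}. The leaky model, the QIF and the EIF have $b=1$ and $F=-v+f(v)$, with
\[
f(v)=0,\qquad f(v)=\alpha v^2,\qquad f(v)=g\exp[(v-V_*)/g],
\]
where $\alpha,g>0$. All three are convex, and remain so when passive dendritic compartments are attached.

\subsection{Defining the response}

The response is the time of the first spike. Time zero may be the onset of a trial. For a one-dimensional model with reset, it may also be any reset in a continuous recording, since the noise that follows is again white. The results then concern the next interspike interval. Stimuli are always aligned on time zero.

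Fix times $0=t_0<t_1<\dots<t_B=T$ and orthonormal filters $e_1,\dots,e_K\in L^2[0,T]$, each supported in a single bin $[t_{l-1},t_l]$. If $B=1$, any orthonormal filters are allowed. The features are $x_i=\ip{e_i}{s}$, and the \emph{decision functions} are
\[
N_l(x,\sigma)=\Pr(\text{spike by time }t_l\mid x).
\]
For every $x\in\R^K$, this means the spike probability under the input $\sum_i x_ie_i+\sigma P\xi$, where $P$ projects onto the orthogonal complement of the filters. The list $(N_1,\dots,N_B)$ is the \emph{code}. With $\Phi$ and $\phi$ the standard normal distribution function and density, define the \emph{margins}
\begin{equation}
\psi_l(x,\sigma)=\sigma\,\Phi^{-1}\big(1-N_l(x,\sigma)\big).
\label{eq:margin}
\end{equation}
A function with values in $[-\infty,\infty]$ is called concave if its hypograph is convex. When $B=1$ we drop the index $l$.

\subsection{Reverse correlation analysis}

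Let $p(\sigma)$ be the probability of a spike in $[0,T]$, and suppose $0<p<1$. The STA $\bar s\in L^2[0,T]$ and the excess second moment $C$ are defined by
\[
\ip{w}{\bar s}=E[\ip{w}{s}\mid\text{spike}],\qquad
\ip{w}{Cw}=\sigma^{-2}E[\ip{w}{s}^2\mid\text{spike}]-\|w\|^2 .
\]
We use the normalizations
\begin{gather*}
Z=\Phi^{-1}(1-p),\qquad \theta=\sigma Z,\qquad D=-\frac{d\theta}{d\sigma},\\
a=\frac{p\,\bar s}{\sigma\phi(Z)},\qquad H=\frac{p\,C}{\phi(Z)}-Z\,a\otimes a .
\end{gather*}
To interpret them, consider a unit that fires when $\ip{w}{s}>c$, with $\|w\|=1$. At every $\sigma$ it has $\theta=c$, $a=w$, $D=0$ and $H=0$. Thus $\theta$ is an effective threshold and $a$ is a scaled STA, while $D$ and $H$ measure departures from a single linear filter.

\section{Results}

Throughout, $J\subset(0,\infty)$ is an open interval of noise amplitudes.

\begin{theorem}\label{thm:main}
The code of every fixed convex neuron has the following properties.
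\begin{itemize}
\item[(i)] $N_1\le\dots\le N_B$, and $N_l$ depends only on $\sigma$ and the features in the first $l$ bins.
\item[(ii)] Each margin $\psi_l$ is jointly concave in $(x,\sigma)$ and nonincreasing in $\sigma$.
\end{itemize}
Functions $N_1,\dots,N_B:\R^K\times J\to(0,1)$ are a pointwise limit of codes of fixed convex neurons, with $d$ unrestricted, if and only if they satisfy (i) and (ii). The convergence can then be made locally uniform.
\end{theorem}

For example, the family $N=\Phi\big((w\cdot x-c(\sigma))/\sigma\big)$ can be imitated by fixed convex neurons exactly when the threshold $c$ is concave and nonincreasing. The theorem also restricts two familiar forms of adaptation.

\begin{corollary}\label{cor}
Let $B=1$, and let $N:\R^K\times J\to(0,1)$ be a pointwise limit of codes of fixed convex neurons.
\begin{itemize}
\item[(a)] If $N(\cdot,\sigma)$ is constant along a direction at one $\sigma\in J$, it is so at all $\sigma\in J$. In particular, if $N=G_\sigma(w_\sigma\cdot x)$ with unit vectors $w_\sigma$ and nonconstant $G_\sigma$, then all $w_\sigma$ are parallel.
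\item[(b)] Perfect gain scaling, $N=G(x/\sigma)$, requires $G(0)\ge1/2$.
\end{itemize}
\end{corollary}

In one dimension, convexity is exactly the hypothesis needed. In the next statement, a trajectory that escapes to $-\infty$ counts as silent.

\begin{theorem}\label{thm:converse}
Let $d=b=B=1$, let $F=F(v)$ be continuously differentiable, and fix $T$ and $v^0<V_s$. Property (ii) holds for every finite set of features if and only if $F$ is convex on $(-\infty,V_s)$.
\end{theorem}

The law can also be tested without measuring a decision function.

\begin{theorem}\label{thm:sta}
Let a fixed convex neuron have $0<p<1$ on $J$. Then $\theta$ is concave and nonincreasing, so $D$ exists at all but countably many $\sigma$. At such points of differentiability:
\begin{itemize}
\item[(a)] $H$ is positive semidefinite and $\tr H\le D+Z(1-\|a\|^2)$.
\item[(b)] For $\sigma_1<\sigma_2$ and every $w\in L^2[0,T]$,
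\begin{equation}
\ip{w}{a(\sigma_2)-a(\sigma_1)}^2\le\big[D(\sigma_2)-D(\sigma_1)\big]\int_{\sigma_1}^{\sigma_2}\ip{w}{Hw}\,\frac{d\sigma}{\sigma}.
\label{eq:speed}
\end{equation}
Consequently,
\begin{equation}
\|a(\sigma_2)-a(\sigma_1)\|^2\le\big[D(\sigma_2)-D(\sigma_1)\big]\int_{\sigma_1}^{\sigma_2}\big[D+Z(1-\|a\|^2)\big]\frac{d\sigma}{\sigma}.
\label{eq:test}
\end{equation}
\end{itemize}
Shape alone is unconstrained:
\begin{itemize}
\item[(c)] Given distinct $\sigma_1,\dots,\sigma_n>0$, unit vectors $w_1,\dots,w_n\in L^2[0,T]$ and $\epsilon>0$, there is a fixed convex neuron, with $d$ unrestricted, for which $\bar s(\sigma_i)/\|\bar s(\sigma_i)\|$ is within $\epsilon$ of $w_i$ for every $i$.
\end{itemize}
\end{theorem}

Inequality \eqref{eq:test} involves only the STA and the spike probability. Our last result tells when enough features have been kept.

\begin{theorem}\label{thm:stc}
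Let $B=1$, and let a convex neuron have $0<p<1/2$. Then $C$ is positive semidefinite. Let $\tau$ be its trace on the orthogonal complement of $e_1,\dots,e_K$, and put $\kappa=\sqrt{\phi(Z)/(Zp)}$. Then
\begin{equation}
E\,\phi\big(\Phi^{-1}(N(x,\sigma))\big)\le p\,\kappa\sqrt\tau .
\label{eq:stc}
\end{equation}
The best prediction of spike or silence from $x$ errs with probability at most $\sqrt{\pi/2}\,p\kappa\sqrt\tau$. The information about this outcome that is lost on replacing $s$ by $x$ is at most $p\,(3\kappa\sqrt\tau+\tau/2)$ nats. Wherever $p$ is differentiable,
\begin{equation}
\tau\le\frac{d\ln p}{d\ln\sigma}-\sum_{i=1}^K\ip{e_i}{Ce_i}.
\label{eq:budget}
\end{equation}
\end{theorem}

The factor $\kappa$ tends to $1$ as $p\to0$. By \eqref{eq:budget}, the bounds can be evaluated without estimating $C$ in any discarded direction.

\section{The code at finite standard deviations}

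We first write a convex neuron as an upper envelope of linear models. Its silent stimuli then form a convex set, and a Gaussian inequality for convex sets gives the law. For the converse, we build a neuron that measures $\sigma$ by a convex operation.

\subsection{Exact linearization}\label{sec:lin}

The following is the quasilinearization principle of Kalaba (1959), applied to equation \eqref{eq:model}. For linear subthreshold dynamics, the resulting convexity underlies the log-concave likelihood of Paninski et al.\ (2004).

\begin{lemma}\label{lem:lin}
For a convex neuron and $t\le T$, there are filters $g_j$ supported in $[0,t]$ and numbers $c_j$, independent of the input, such that
\begin{equation}
\text{no spike by time }t\iff\ip{g_j}{s}\le c_j\quad\text{for all }j=1,2,\dots
\label{eq:halfspaces}
\end{equation}
\end{lemma}

\begin{proof}
For a continuous reference path $y$, let $A_y(t)=\partial_vF(t,y(t))$, and consider the linear model
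\[
\dot v^y=F(t,y)+A_y(t)(v^y-y)+b\,s,\qquad v^y(0)=v^0 .
\]
The difference $v-v^y$ starts at zero and satisfies
\[
\frac{d}{dt}(v-v^y)=A_y(v-v^y)+\big[F(t,v)-F(t,y)-A_y(v-y)\big].
\]
The bracket is componentwise nonnegative by (C1). The propagator of $A_y$ has nonnegative entries by (C2). Hence $v\ge v^y$ for as long as $v$ exists, with equality up to time $u$ if $y=v$ on $[0,u]$. In particular $v$ cannot escape to $-\infty$, which gives (C3) when $d=1$.

It follows that there is no spike by time $t$ if and only if $v_1^y(u)\le V_s$ for all $y$ and all $u\le t$. Each $v_1^y(u)$ is a constant plus $\ip{g}{s}$, where $g$ is continuously differentiable on $[0,u]$ and zero afterwards. The pairing is defined by integration by parts, and agrees almost surely with the Wiener integral. For each input, $v_1^y(u)$ is continuous in $(y,u)$, so a countable dense set of pairs suffices.
\end{proof}

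For $F=-v+f(v)$, these linear models are leaky integrators with leak $1-f'(y(t))$ and offset $f(y(t))-y(t)f'(y(t))$. Stochastic linearization selects one constant leak and one constant offset for each $\sigma$. The whole family, in contrast, is exact and does not depend on $\sigma$.

\subsection{Concavity of the margin}

Let $\gamma$ be standard Gaussian measure on $\R^\nu$. Ehrhard's (1983) inequality states that, for convex sets $A_1,A_2$ of positive measure and $0<\lambda<1$,
\begin{equation}
\Phi^{-1}\big(\gamma(\lambda A_1+(1-\lambda)A_2)\big)\ge\lambda\Phi^{-1}(\gamma(A_1))+(1-\lambda)\Phi^{-1}(\gamma(A_2)).
\label{eq:ehrhard}
\end{equation}
Concavity under dilation is a classical consequence. Related infinitesimal and moment forms appear in Kolesnikov and Milman (2016) and Livshyts (2021). We prove the versions that we need.

\begin{lemma}\label{lem:dil}
Let $A\subset\R^\nu$ be closed and convex with $\gamma(A)=\Phi(z)\in(0,1)$. Let $r$ be the signed distance from the origin to its boundary, positive inside. Then $\theta_A(\sigma)=\sigma\Phi^{-1}(\gamma(A/\sigma))$ is concave and nonincreasing, and $\theta_A(0+)=r$. Moreover,
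\begin{equation}
\int_A(\nu-|y|^2)\,d\gamma(y)\ge z\phi(z).
\label{eq:moment}
\end{equation}
\end{lemma}

\begin{proof}
If $\sigma=\lambda\sigma_1+(1-\lambda)\sigma_2$, then $A/\sigma$ is the convex combination of $A/\sigma_1$ and $A/\sigma_2$ with weights $\lambda\sigma_1/\sigma$ and $(1-\lambda)\sigma_2/\sigma$. So \eqref{eq:ehrhard} gives concavity. A supporting half-space at the nearest boundary point gives $\theta_A\le r$.

Let $\sigma\to0$. If $r>0$, then $A$ contains the centered ball of radius $r$, so $1-\gamma(A/\sigma)\le\exp[-(1+o(1))r^2/2\sigma^2]$. If $r\le0$, then for each $\epsilon>0$ the set $A$ contains a ball lying within distance $|r|+\epsilon$ of the origin. Hence $\gamma(A/\sigma)\ge\exp[-(|r|+\epsilon)^2/2\sigma^2]$ for small $\sigma$. Since $\Phi^{-1}(u)\sim-\sqrt{2\ln(1/u)}$ as $u\to0$, both cases give $\theta_A(0+)=r$.

A concave function whose supremum is approached at its left endpoint is nonincreasing. Finally,
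\[
\theta_A'(1)=z-\frac1{\phi(z)}\int_A(\nu-|y|^2)\,d\gamma ,
\]
and $\theta_A'(1)\le0$ is \eqref{eq:moment}.
\end{proof}

\begin{lemma}\label{lem:joint}
For any orthogonal projection $P$ and any constraints as in \eqref{eq:halfspaces}, the function
\[
\Psi_P(\mu,\sigma)=\sigma\,\Phi^{-1}\Big(\Pr\big[\ip{g_j}{\mu}+\sigma\ip{Pg_j}{\xi}\le c_j\text{ for all }j\big]\Big)
\]
is concave on $L^2[0,T]\times(0,\infty)$ and nonincreasing in $\sigma$.
\end{lemma}

\begin{proof}
The function is the infimum over $n$ of those obtained by keeping only $j\le n$. Infima preserve both properties, so we may assume that there are finitely many constraints. The probability is then $\gamma(A_\mu/\sigma)$, where
\[
A_\mu=\{y:\ip{Pg_j}{y}\le c_j-\ip{g_j}{\mu}\text{ for all }j\}
\]
lies in a finite-dimensional space containing the $Pg_j$. For $(\mu,\sigma)=\lambda(\mu_1,\sigma_1)+(1-\lambda)(\mu_2,\sigma_2)$,
\[
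\frac{A_\mu}{\sigma}\supset\frac{\lambda\sigma_1}{\sigma}\,\frac{A_{\mu_1}}{\sigma_1}+\frac{(1-\lambda)\sigma_2}{\sigma}\,\frac{A_{\mu_2}}{\sigma_2}.
\]
Thus \eqref{eq:ehrhard} gives concavity. If $A_\mu$ has empty interior or is the whole space, then $\Psi_P(\mu,\cdot)$ is identically $-\infty$ or $+\infty$. Otherwise it is nonincreasing by Lemma \ref{lem:dil}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}]
The events of having spiked by $t_l$ increase with $l$, and later features do not affect the input before $t_l$. This gives (i). For (ii), apply Lemma \ref{lem:lin} at time $t_l$. Then $\psi_l(x,\sigma)=\Psi_P(\sum_ix_ie_i,\sigma)$, with $P$ the projection in the definition of $N_l$, and Lemma \ref{lem:joint} applies. Both properties pass to pointwise limits with values in $(0,1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Suppose that $\psi(x_0+uw,\sigma_0)$ does not depend on $u$. Since the domain is open, any $(x,\sigma)$ in it equals $\lambda(x_0,\sigma_0)+(1-\lambda)(x',\sigma')$ for some $0<\lambda<1$ and $\sigma'\in J$. Then
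\[
\psi(x+uw,\sigma)\ge\lambda\psi(x_0+uw/\lambda,\sigma_0)+(1-\lambda)\psi(x',\sigma').
\]
The left side is concave in $u$ and bounded below on $\R$, so it is constant. In the one-filter case, $N(\cdot,\sigma)$ is therefore constant along every direction orthogonal to $w_{\sigma_0}$, which forces $w_\sigma=\pm w_{\sigma_0}$. This proves (a). For (b), $\psi(0,\sigma)=\sigma\Phi^{-1}(1-G(0))$ must be nonincreasing.
\end{proof}

\subsection{A fixed neuron with a prescribed code}

In this subsection $\sigma$ is a positive random variable independent of $\xi$. The neuron receives $s=\sigma\xi$ and has no other access to $\sigma$.

A \emph{test} is an inequality
\[
\ip{g}{s}\le c-\delta\sigma,\qquad\delta\ge0,
\]
together with a deadline $t_l$, $l\ge1$, such that $g\ne0$ is supported in $[0,t_l]$. Its threshold depends explicitly on $\sigma$. We remove this dependence by estimating $\sigma$ from many unused stimulus components. De et al.\ (2024) use a similar device to replace constants by auxiliary Gaussian variables.

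\begin{lemma}\label{lem:build}
Given finitely many tests, let $S_l$ be the event that all those with deadline at most $t_l$ hold. For every $\epsilon>0$ there is a fixed convex neuron such that, for each $l$, the event of no spike by $t_l$ differs from $S_l$ with probability less than $\epsilon$.
\end{lemma}

\begin{proof}
We make three replacements. Each changes the events with arbitrarily small probability.

\emph{Measuring the variance.} Choose orthonormal $f_1,f_2,\dots$ supported in $[0,t_1]$ and orthogonal to all test filters. By the law of large numbers,
\[
\rho_n=\sqrt{\frac\pi2}\;\frac1n\sum_{i=1}^n|\ip{f_i}{s}|\longrightarrow\sigma\quad\text{almost surely}.
\]
Equality in a test has probability zero, so we may replace $\sigma$ by $\rho_n$ for large $n$. Because $\delta\ge0$, the new test is the conjunction of the $2^n$ inequalities
\[
\Big\langle g+\frac\delta n\sqrt{\frac\pi2}\sum_{i=1}^n\pm f_i,\;s\Big\rangle\le c .
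\]
We now have finitely many conditions $\ip{g_\alpha}{s}\le c_\alpha$, with $g_\alpha\ne0$ and deadlines $T_\alpha$. None of them refers to $\sigma$.

\emph{Realizing the filters.} By the Weierstrass theorem, finite sums $\sum_{r\ge1}\beta_re^{-r(T_\alpha-t)}$ over integers $r$ are dense in $L^2[0,T_\alpha]$. Since $\ip{g_\alpha}{s}$ has no atoms, we may replace each $g_\alpha$ by a nearby nonzero sum of this form. Then $\ip{g_\alpha}{s}=U_\alpha(T_\alpha)$, where $U_\alpha=\sum_ru_{\alpha r}$ is a sum of passive compartments,
\[
\dot u_{\alpha r}=-r\,u_{\alpha r}+\beta_{\alpha r}s,\qquad u_{\alpha r}(0)=0 .
\]

\emph{Generating the spike.} Add a compartment with $v_1(0)=0$, cutoff $V_s=1$, and
\[
\dot v_1=\sum_\alpha\exp\Big[M\big(U_\alpha(t)-c_\alpha\big)-M^2|t-T_\alpha|\Big].
\]
The system satisfies (C1)--(C3), and $v_1$ increases in time. Almost surely, every $U_\alpha$ is continuous and $U_\alpha(T_\alpha)\ne c_\alpha$. Fix such an input and let $M\to\infty$.

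The term $\alpha$ tends to zero uniformly on $[0,t_l]$ if $T_\alpha>t_l$, and also if $U_\alpha(T_\alpha)<c_\alpha$. In the remaining case, its integral over $[T_\alpha-M^{-2},T_\alpha]$ is eventually at least $M^{-2}e^{\epsilon'M-1}$ for some $\epsilon'>0$, and so diverges. Hence for large $M$ there is no spike by $t_l$ exactly when all conditions with $T_\alpha\le t_l$ hold. Almost sure convergence implies convergence in probability.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
Give $\sigma$ a positive density on $J$. Choose a unit filter $f_0$ supported in $[0,t_1]$ and orthogonal to the $e_i$, and put $\eta=\ip{f_0}{s}$. Given $(x,\sigma)$, the variable $\eta$ is centered Gaussian with variance $\sigma^2$. The events
\[
S_l=\{\eta\le\psi_l(x,\sigma)\}
\]
therefore satisfy $\Pr(S_l\mid x,\sigma)=1-N_l(x,\sigma)$. By (i), they decrease with $l$.

The margin $\psi_l$ is finite and concave on an open convex set. It is thus the infimum of supporting affine functions $c-\beta\cdot x-\delta\sigma$ taken at a countable dense set of points. Monotonicity in $\sigma$ gives $\delta\ge0$. By (i), $\beta$ involves only features in the first $l$ bins. Each inequality $\eta\le c-\beta\cdot x-\delta\sigma$ is therefore a test, with filter $f_0+\sum_i\beta_ie_i$ and deadline $t_l$.

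Since the events are nested, $S_l$ is the event that all tests with deadline at most $t_l$ hold. Finitely many tests approximate it in probability. Lemma \ref{lem:build} then gives fixed convex neurons whose silent events converge in probability to the $S_l$. Conditioning on $(x,\sigma)$, we find that their codes converge to $(N_l)$ in $L^1$. Along a subsequence they converge almost everywhere, and hence on a dense subset of $\R^K\times J$.

Any compact subset of the domain lies in the interior of a polytope with vertices in this dense set. The approximating margins are concave, and are eventually finite at these vertices and at one interior point. They are then finite throughout the interior. Finite concave functions that converge on a dense subset of an open convex set converge locally uniformly (Rockafellar, 1970, Theorem 10.8). The limit is $\psi_l$, by continuity.
\end{proof}

The construction explains the law. The estimate $\rho_n$ is a convex function of the stimulus, so it can be used to lower a threshold without destroying convexity. If convexity is dropped, the fixed rule $\eta\le\psi(x,\rho_n)$ imitates any continuous margin at all.

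\subsection{The STA of a convex neuron}\label{sec:sta}

\begin{proof}[Proof of Theorem \ref{thm:sta}]
Use \eqref{eq:halfspaces} at time $T$. Since $0<p<1$, constraints with $g_j=0$ are vacuous and can be deleted, and at least one constraint remains. Let $\Theta$ be the function of Lemma \ref{lem:joint} with $P$ the identity. Then $\theta=\Theta(0,\cdot)$ is concave and nonincreasing.

First keep only $n$ constraints, and work in a finite-dimensional space containing them and $w$. The probability of silence $u(\mu,\sigma)=\Phi(\Theta/\sigma)$ is smooth and lies in $(0,1)$. Differentiating the Gaussian density gives identities of the type used by Hong et al.\ (2008). At $\mu=0$,
\[
\nabla u=-\frac{p\bar s}{\sigma^2},\qquad\nabla^2u=-\frac{pC}{\sigma^2},\qquad\partial_\sigma u=-\frac{p\tr C}{\sigma}.
\]
In terms of $\Theta$, these read
\begin{equation}
\nabla\Theta=-a,\qquad\nabla^2\Theta=-H/\sigma,\qquad D+Z=\tr H+Z\|a\|^2 .
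\label{eq:ident}
\end{equation}
Joint concavity says that the matrix
\[
\begin{pmatrix}\ip{w}{Hw}/\sigma&\ip{w}{\partial_\sigma a}\\ \ip{w}{\partial_\sigma a}&D'\end{pmatrix}
\]
is positive semidefinite. This gives (a), with equality, and
\begin{equation}
\ip{w}{\partial_\sigma a}^2\le D'\,\ip{w}{Hw}/\sigma .
\label{eq:local}
\end{equation}
Taking square roots, integrating, and applying the Cauchy--Schwarz inequality gives \eqref{eq:speed}.

Now let $n\to\infty$. The spike indicators converge in $L^2$, so $a_n\to a$ in norm and $\ip{w}{H_nw}\to\ip{w}{Hw}$. The concave functions $\theta_n$ decrease to $\theta$, so $D_n\to D$ wherever $D$ exists. On $[\sigma_1,\sigma_2]$ the $Z_n$ are uniformly bounded, because $\theta\le\theta_n\le\theta_1$. Also $\|p_n\bar s_n\|\le\sigma$ and $|p_n\ip{w}{C_nw}|\le\sqrt2\|w\|^2$ by Cauchy--Schwarz. Dominated convergence now gives \eqref{eq:speed}. Fatou's lemma, applied to the nonnegative diagonal entries of $H_n$, gives (a). To obtain \eqref{eq:test}, take $w$ to be a unit vector along $a(\sigma_2)-a(\sigma_1)$ and use $\ip{w}{Hw}\le\tr H$.

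For (c), choose $c_0>\max_i\sigma_i^2$, and let $\ell_j$ be the tangent line to $c_0-\sigma^2$ at $\sigma_j$. Its slope is negative, and $\ell_j(\sigma_i)>\ell_i(\sigma_i)>0$ for $j\ne i$. For large $R$, declare a spike when any of the tests $\ip{w_j}{s}\le R\,\ell_j(\sigma)$ fails.

At $\sigma=\sigma_i$, failure of test $i$ contributes $\phi(Z_i)w_i$ to $E[\xi\,1_{\rm spike}]$, where $Z_i=R\ell_i(\sigma_i)/\sigma_i$. The rest of the spike event has probability at most $\Phi(-\lambda Z_i)$ for some fixed $\lambda>1$ and all large $R$. Its contribution has norm at most $\phi(\lambda Z_i)$, because among events of a given probability the upper tail maximizes the integral of a Gaussian coordinate. This is $o(\phi(Z_i))$, so the normalized STA tends to $w_i$ as $R\to\infty$.

Fix a large $R$ and apply Lemma \ref{lem:build} with $\sigma$ uniform on $\{\sigma_1,\dots,\sigma_n\}$. Changing the spike event on a set of probability $\epsilon'$ changes $E[\xi\,1_{\rm spike}]$ by at most $\sqrt{\epsilon'}$ in norm. This proves (c).
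\end{proof}

Parts (a) and (b) use only the representation \eqref{eq:halfspaces}. Among all models of that form, the constant in \eqref{eq:local} is sharp. With two linearly independent filters, the silent set is a cone about some point $s_0$. Then $\Theta$ is homogeneous of degree one in $(\mu-s_0,\sigma)$, so its Hessian at $\mu=0$ annihilates $(-s_0,\sigma)$. Equality therefore holds for $w=s_0$.

The quantity $D$ also bounds the error of linearization. If $p<1/2$, Lemma \ref{lem:dil} gives
\[
\min_{j\le n}c_j/\|g_j\|=\theta_n(0+)\le\sigma(Z_n+D_n).
\]
Hence $\sup_j\Pr(\ip{g_j}{s}>c_j)\ge\Phi(-Z-D)\ge p-\phi(Z)D$. For every $\epsilon>0$, there is thus a single linear filter that raises no false alarms and misses a spike with probability at most $\phi(Z)D+\epsilon$.

\subsection{The discarded features}

\begin{proof}[Proof of Theorem \ref{thm:stc}]
Rescale so that $\sigma=1$. First suppose that the silent set is a polyhedron in a finite-dimensional space $V\oplus W$, where $V$ is kept and $W$ is discarded. For $x\in V$, let $\Phi(z(x))$ be the measure of the slice above $x$. The function $z$ is concave by Lemma \ref{lem:joint}. We interpret $\phi(z)$ and $z\phi(z)$ as zero at $z=\pm\infty$, and put $L=E\phi(z)$, the left side of \eqref{eq:stc}.

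Applying \eqref{eq:moment} to each slice and averaging gives
\begin{equation}
p\tau=E\big[1_{\rm silence}\,(\dim W-|\xi_W|^2)\big]\ge E[z\phi(z)].
\label{eq:slices}
\end{equation}
Next consider $Q(u)=E\,\Phi(z+u)$. It is the Gaussian measure of a translate of the convex set $\{(x,\eta):\eta\le z(x)\}$, which is the Ehrhard symmetrization of the silent set. By \eqref{eq:ehrhard}, $\Phi^{-1}\circ Q$ is concave. We have $Q(0)=\Phi(Z)$, $Q'(0)=L$ and $Q''(0)=-E[z\phi(z)]$. Concavity at $u=0$ therefore says
\[
E[z\phi(z)]\ge ZL^2/\phi(Z).
\]
Since $Z>0$, combining this with \eqref{eq:slices} gives $\tau\ge0$ and $L\le p\kappa\sqrt\tau$.

For $u\ge0$, the Mills ratio $m=\Phi(-u)/\phi(u)$ is at most $\min(\sqrt{\pi/2},1/u)$. The least prediction error, $E\Phi(-|z|)$, is thus at most $\sqrt{\pi/2}\,L$.

The outcome is a function of $s$, so the lost information is $E\,h(\Phi(z))$, where $h$ is the binary entropy. From $h(q)\le q(1-\ln q)$,
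\[
h(\Phi(-u))\le\phi(u)\Big[\tfrac12mu^2+m\big(1+\tfrac12\ln2\pi-\ln m\big)\Big]\le\phi(u)\big(u/2+2.13\big).
\]
Here the second term in the bracket increases with $m$ and is largest at $m=\sqrt{\pi/2}$. For the negative part of $z$, we have the elementary bound $z_-\phi(z)\le e^{-1/2}\phi(z+1)$. On $u\ge0$, the function $\Phi^{-1}\circ Q$ is positive and concave, so $Q$ is concave there and $E\phi(z+1)=Q'(1)\le L$. Writing $|z|=z+2z_-$ and using \eqref{eq:slices}, we obtain
\[
E\,h(\Phi(z))\le p\tau/2+(2.13+e^{-1/2})L\le p\tau/2+3L .
\]

Now return to white noise. For a finite-dimensional $W\subset L^2[0,T]$, condition on all stimulus components orthogonal to $W$. The bounds hold for the first $n$ nonvacuous constraints in \eqref{eq:halfspaces}. They survive $n\to\infty$, because the conditional probabilities converge monotonically and the trace on $W$ converges. Taking $W$ to be a line shows that $C$ is positive semidefinite.

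Let $W$ now increase through finite-dimensional spaces whose union is dense in the complement of the $e_i$. Their traces are at most $\tau$. The conditional probabilities converge in $L^2$ to $N(x,1)$. Indeed, the spike indicator can be approximated by functions of $x$ and the components in one of these spaces, and for such functions the two conditional expectations eventually agree. The functions $\phi\circ\Phi^{-1}$, $\min(q,1-q)$ and $h$ are continuous on $[0,1]$, so all three bounds pass to the limit.

Finally, Theorem \ref{thm:sta}(a) gives $\tr C\le\phi(Z)(D+Z)/p=\sigma p'/p$, which is \eqref{eq:budget}.
\end{proof}

Inequality \eqref{eq:stc} is an equality for a threshold on a single unit filter. If the discarded part of that filter has norm $\rho$, then $L=\rho\phi(Z)$ and $p\tau=\rho^2Z\phi(Z)$.

\section{Discussion}

For first spikes of convex neurons, Theorem \ref{thm:main} answers the question of Famulare and Fairhall (2009). A causal family of codes whose margins are concave and fall with variance can be imitated arbitrarily well without any change of parameters. Any other family requires a change of parameters or initial state, or dynamics outside the class. The test needs no estimate of the nonlinearity. Theorem \ref{thm:sta} adds that a change in STA shape is by itself no evidence of retuning, although a violation of \eqref{eq:test} is.

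In general, second moments can miss relevant features, which motivates information-based searches (Paninski, 2003; Sharpee et al., 2004). Vempala (2010) showed that they identify the relevant subspace of a convex set. De et al.\ (2026, Conjecture 2) asked for a dimension-free robust version, for symmetric sets and one discarded direction. Theorem \ref{thm:stc} is a bound of this type for convex sets of measure above $1/2$. It has a sharp constant, and it remains informative when spikes are rare.

The results have three main limits. First, they concern a deterministic neuron started from a fixed state. The stationary STA computed by Famulare and Fairhall (2009) is aligned on the spike and averaged over earlier resets, and our inequalities are not claimed for it. Corollary \ref{cor}(b) therefore does not conflict with the gain scaling that Famulare and Fairhall (2011) found in stationary firing. Second, saturating currents and subthreshold negative feedback, as in the Hodgkin--Huxley model, violate (C1) or (C2). Third, the converse construction uses many compartments and currents gated by elapsed time. The QIF and EIF obey every necessary condition proved here, but we have not characterized the codes attainable with a single compartment.

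\appendix
\section*{Appendix: Failure of the law without convexity}

We prove Theorem \ref{thm:converse}. If $F$ is convex on $(-\infty,V_s)$, continue it above $V_s$ by its tangent. This does not change which inputs are silent, and Theorem \ref{thm:main} applies.

Otherwise, by continuity, there are $a_0,a_1<V_s$ with
\[
\delta=F\big(\tfrac12(a_0+a_1)\big)-\tfrac12\big[F(a_0)+F(a_1)\big]>0 .
\]
Let $I=[\min(a_0,a_1,v^0)-1,\,V_s+1]$, $\Lambda=\max_I|F'|$ and $\Gamma=2\max_I|F|$. Choose $\epsilon>0$ so small that $2\epsilon\Gamma e^{\Lambda T}<1$ and
\[
\Delta=\delta\,(T/2-2\epsilon)\,e^{-\Lambda T}-2\epsilon\Gamma e^{\Lambda T}>0 .
\]
For $i=0,1$, let $y_i$ be the piecewise linear path that starts at $v^0$, equals $a_i$ on $[\epsilon,T/2-\epsilon]$, and returns to $v^0$ at $T/2$. Both paths then rise linearly to a common final value in $(\max(v^0,V_s-\Delta),V_s)$. The inputs $s_i=\dot y_i-F(y_i)$ produce these paths, which stay strictly below $V_s$.

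Let $v$ be the response to $(s_0+s_1)/2$, and put $\bar y=(y_0+y_1)/2$. While $v\in I$,
\[
\frac{d}{dt}(v-\bar y)=\lambda(t)(v-\bar y)+G(t),\qquad G=F(\bar y)-\tfrac12\big[F(y_0)+F(y_1)\big],
\]
with $|\lambda|\le\Lambda$ and $|G|\le\Gamma$. Moreover $G=\delta$ on $[\epsilon,T/2-\epsilon]$ and $G=0$ after $T/2$. Variation of constants gives $v-\bar y\ge-2\epsilon\Gamma e^{\Lambda T}>-1$, so $v$ cannot leave $I$ from below. Either it leaves from above, or $v(T)\ge\bar y(T)+\Delta>V_s$. In both cases the average of the two silent inputs drives $v$ strictly above $V_s$.

Take features that span $s_0$ and $s_1$. As $\sigma\to0$, the primitive of the residual noise tends uniformly to zero, and by Gronwall's inequality the trajectories converge. The decision function therefore tends to $0$ at $s_0$ and $s_1$, and to $1$ at their midpoint. For small $\sigma$ the margin is positive at both ends of a segment and negative at its middle, so it is not concave. \qed

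\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Borst A, Flanagin VL, Sompolinsky H (2005). Adaptation without parameter change: dynamic gain control in motion detection. \emph{PNAS} 102:6172--6176.
\item Brenner N, Bialek W, de Ruyter van Steveninck R (2000). Adaptive rescaling maximizes information transmission. \emph{Neuron} 26:695--702.
\item De A, Nadimpalli S, O'Donnell R, Servedio RA (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.
\item De A, Nadimpalli S, Servedio RA (2026). Convex influences. arXiv:2109.03107, published version.
\item Ehrhard A (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math.\ Scand.} 53:281--301.
\item Fairhall AL, Lewen GD, Bialek W, de Ruyter van Steveninck RR (2001). Efficiency and ambiguity in an adaptive neural code. \emph{Nature} 412:787--792.
\item Famulare M, Fairhall A (2009). Feature selection in simple neurons: how coding depends on spiking dynamics. arXiv:0902.2020.
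\item Famulare M, Fairhall A (2011). Adaptive probabilistic neural coding from deterministic spiking neurons: analysis from first principles. arXiv:1111.0097.
\item Hong S, Lundstrom BN, Fairhall AL (2008). Intrinsic gain modulation and adaptive neural coding. arXiv:0805.2796.
\item Kalaba R (1959). On nonlinear differential equations, the maximum operation, and monotone convergence. \emph{J.\ Math.\ Mech.} 8:519--574.
\item Kolesnikov AV, Milman E (2016). Sharp Poincar\'e-type inequality for the Gaussian measure on the boundary of convex sets. arXiv:1601.02925.
\item Livshyts GV (2021). On a conjectural symmetric version of Ehrhard's inequality. arXiv:2103.11433.
\item Paninski L (2003). Convergence properties of three spike-triggered analysis techniques. \emph{Network} 14:437--464.
\item Paninski L, Lau B, Reyes A (2003). Noise-driven adaptation: in vitro and mathematical analysis. \emph{Neurocomputing} 52--54:877--883.
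\item Paninski L, Pillow JW, Simoncelli EP (2004). Maximum likelihood estimation of a stochastic integrate-and-fire neural encoding model. \emph{Neural Comput.} 16:2533--2561.
\item Rockafellar RT (1970). \emph{Convex Analysis}. Princeton University Press.
\item Sharpee T, Rust NC, Bialek W (2004). Analyzing neural responses to natural signals: maximally informative dimensions. \emph{Neural Comput.} 16:223--250.
\item Vempala S (2010). Learning convex concepts from Gaussian distributions with PCA. \emph{Proc.\ 51st IEEE FOCS}.
\item Yu Y, Lee TS (2003). Dynamical mechanisms underlying contrast gain control in single neurons. \emph{Phys.\ Rev.\ E} 68:011901.
\end{list}

\end{document}
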